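# How Hard Is It to Break Overlapping Communities?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alim, Kuhnle and Thai ask for the fewest edges whose removal breaks k given communities. They obtain an O(log k) approximation when breaking means falling below a density threshold. For arbitrary detection algorithms they propose a heuristic, CCF, which cuts each community separately into pieces of at most a γ fraction of its size. We study the cutting problem behind CCF, for every fixed γ. For each fixed k ≥ 2, it is NP-hard to approximate within k − ε, even for communities of treewidth two, where separate optimal cuts achieve ratio k. We then show that the problem loses none of its approximation gap when every community must be a clique. Thus no polylogarithmic ratio in k is possible for cliques unless P = NP. Finally, suppose that the communities are nearly complete and each vertex lies in at most r of them. The ratio of CCF for the cutting problem is then Θ(√r). We improve this to O((r log r)^{1/3}), and prove that ratio r^a is NP-hard for some a > 0 and all large r.**

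## I. Introduction

One measure of the strength of a community is the number of links that must fail before it disappears. Alim, Kuhnle and Thai [2] formalize this in two ways. In their density-based problem, DBC, a community is broken once its density falls below a threshold. A reduction to set multicover gives an $O(\log k)$ approximation for $k$ communities.

In their general problem, BCA, a community is broken once a detection algorithm no longer reports a large subset of it. Their heuristic CCF partitions each community separately and removes the union of the cuts. No approximation guarantee is given.

These two algorithms treat overlap very differently. The first seeks out edges that damage many communities at once, while the second ignores such savings. Can a better algorithm recover the savings and bring the logarithmic guarantee to the general setting?

We show that it cannot, unless P = NP. We consider the task that CCF performs: breaking the communities under *every* detection algorithm that reports connected sets. Let $r\le k$ be the largest number of communities containing one vertex. Our contributions are as follows.

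- For communities of treewidth two, the union of separate optimal cuts is an $r$-approximation. For every fixed $k\ge2$, ratio $k-\varepsilon$ is NP-hard on these communities, so the threshold is exact (Theorem 1).
- Every instance reduces to one whose communities are cliques, with only a $1+\varepsilon$ loss in the approximation gap (Theorem 2). For cliques, this makes ratio $r^a$ NP-hard for some $a>0$, and likewise every ratio polylogarithmic in $k$ (Theorem 3). DBC has ratio $O(\log k)$ on the very same inputs.
- For nearly complete communities, which include all sufficiently large density-based communities of [2], CCF has ratio $\Theta(\sqrt r)$ whichever partitioner it uses (Theorem 4). Coordinating the cuts gives $O((r\log r)^{1/3})$ (Theorem 5).

The hardness results also hold for BCA itself, under one fixed polynomial-time detection algorithm. The upper bounds are relative to the algorithm-independent optimum.

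Section II defines the problem and treats arbitrary communities. Section III treats dense communities. Section IV discusses related work, and Section V concludes.

## II. Arbitrary communities

### A. Network Model and Problem Definition

Fix a rational $\gamma\in(0,1)$. Implied constants may depend on $\gamma$. A network is a simple unweighted graph $G=(V,E)$ with $m$ edges. We are given a family $\mathscr C$ of $k$ communities. Each $C\in\mathscr C$ induces a connected subgraph and satisfies $\gamma|C|\ge1$. The *overlap* $r$ is the largest number of communities containing one vertex.

Following [2], a set $S\subseteq E$ *breaks* $C$ under a detection algorithm $\mathscr A$ if $\mathscr A(G-S)$ contains no $C'\subseteq C$ with $|C'|>\gamma|C|$. BCA asks for a smallest set that breaks all of $\mathscr C$.

**Definition.** (UBC) A set $S\subseteq E$ *splits* $C$ if every component of $G[C]-S$ has at most $\gamma|C|$ vertices. The *universal breaking of communities* problem asks for a smallest set that splits every $C\in\mathscr C$. We denote its size by OPT.

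Call a detection algorithm *connected* if it reports only connected sets. One example is the algorithm $\mathscr E$ that reports, for every vertex, the components of the subgraph induced by its neighbors. Such ego-network components are a standard ingredient of overlapping community detection [7].

**Lemma 1.** *(a) $S$ splits $C$ if and only if it breaks $C$ under every connected detection algorithm.*

*(b) Every UBC instance extends in polynomial time to a BCA instance for $\mathscr E$ with the same communities, the same subgraphs $G[C]$, and the same optimum.*

*Proof:* (a) A connected subset of $C$ lies in one component of $G[C]-S$. Conversely, a connected algorithm may report any such component.

(b) For each $C$, add $m+1$ vertices whose neighborhood is exactly $C$. Then $\mathscr E$ reports $C$. By (a), the BCA optimum is at most $\mathrm{OPT}\le m$. Any set $S$ of at most $m$ edges leaves one added vertex of each $C$ untouched, so $\mathscr E$ reports all components of $G[C]-S$. Hence, if $S$ breaks $C$, it splits $C$. ■

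By (b), Theorems 1(b) and 3 below also apply to BCA under $\mathscr E$.

### B. Complexity of UBC

**Theorem 1.** *Consider UBC instances in which every $G[C]$ has treewidth at most two.*

*(a) There is a polynomial-time $r$-approximation.*

*(b) For every fixed $k\ge2$ and $\varepsilon>0$, approximation within $k-\varepsilon$ is NP-hard on instances with $k$ communities.*

We first show how communities can simulate formulas. A *read-once formula* is built from AND and OR gates and uses each variable at most once. For a family of such formulas, let opt be the fewest variables that must be true to satisfy all of them.

**Lemma 2.** *There is a constant $c=c(\gamma)$ with the following property. Suppose we are given $k$ read-once formulas of size at most $L$, with each variable in at most $r$ of them, and an integer $K\ge1$. In time polynomial in the input size and $K$, one can build a UBC instance with $k$ communities and overlap at most $r$ such that*
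$$K\cdot\mathrm{opt}\le \mathrm{OPT}\le K\cdot\mathrm{opt}+ck .$$
*Each community has treewidth at most two and $O((KL)^2)$ vertices.*

*Proof:* Choose an integer $c\ge2$ with $1<\gamma c<2$. Replace each variable by the AND of $K$ copies, using the same copies in all formulas. This multiplies opt by $K$. Each formula now has at most $M=KL$ variables.

*Construction.* For each variable $z$, create an edge $e_z$ with two new ends. A *link* between two vertices consists of $M$ paths of length two through new middle vertices. Build a two-terminal network for each formula recursively.

- For a variable $z$, use $e_z$, with its ends as terminals.
- For an OR, join the networks of its inputs in series by links.
- For an AND, create two terminals. Link the first to the first terminal of every input, and the second to the second terminal of every input.

The network is series-parallel because the formula is read-once. By induction, removing $\{e_z:z\in Y\}$ separates its terminals exactly when $Y$ satisfies the formula.

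Add $c$ *poles*. Link $p_1$ and $p_2$ to the two terminals, and join each of $p_3,\dots,p_c$ to $p_1$ by one edge. Let $h=O(M^2)$ be the number of vertices so far. Attach $P$ leaves to every pole, where $P=O(M^2)$ is large enough that
$$P+h\le\gamma(cP+h)<2(P-M).\tag{1}$$

These $cP+h$ vertices form the community of the formula. Only the ends of the edges $e_z$ are shared between communities. Every other edge has an unshared end, and we call it *private*. Thus each community induces exactly the graph described, which has treewidth at most two.

*Upper bound.* Given a satisfying set $Y$, remove its edges and the $c-2$ single pole edges of each community. No component of a community now contains two poles. By (1), every community is split.

*Lower bound.* Let $S$ split every community. Put $z$ in $Y$ if $e_z\in S$. Also put in $Y$ all variables of each formula whose community lost at least $M$ private edges. Then $|Y|\le|S|$, and those formulas are satisfied.

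In any other community, every link retains a path, and every pole retains more than $P-M$ leaves. By (1), $p_1$ and $p_2$ must be separated. So $Y$ satisfies that formula too. ■

We also use Feige's $k$-prover system [9, Proposition 2.1.2 and Lemma 2.3.1]. Its input is a 3CNF formula with three distinct variables per clause and five occurrences per variable. For some constant $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable inputs from *no-instances*, in which every assignment violates an $\varepsilon_0$ fraction of the clauses.

Fix $k$ binary words of length $\ell$, weight $\ell/2$ and pairwise distance at least $\ell/3$. Hadamard codes supply them whenever $\ell>k$ is a power of two. Let $R$ be the set of sequences of $\ell$ clauses, each with a distinguished variable. The verifier draws $\rho\in R$ uniformly. In coordinate $j$, prover $i$ receives the clause if bit $j$ of word $i$ is 1, and the distinguished variable otherwise. Denote this question by $q_i(\rho)$.

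An answer gives a satisfying assignment for each received clause and a value for each received variable. It therefore induces values on all $\ell$ distinguished variables. Feige proves that, on a no-instance and for any strategies, the probability that some two provers induce the same values is at most $k^2 2^{-\alpha\ell}$. Here $\alpha>0$ is an absolute constant.

*Proof of Theorem 1:* (a) One community can be split optimally by dynamic programming on a tree decomposition. A state records the partition of the current bag and the number of vertices assigned so far to each of its parts. There are polynomially many states.

Take the union of these optimal cuts. A globally optimal set contains a feasible cut for each community, and each of its edges lies in at most $r$ communities. The union therefore has size at most $r\cdot\mathrm{OPT}$.

(b) A *view* of $\rho$ chooses a satisfying assignment for each of its $\ell$ clauses. Create a variable $z_{\rho,\omega}$ for each $\rho\in R$ and each view $\omega$ of $\rho$. For prover $i$, define
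$$F_i=\bigwedge_{q}\ \bigvee_{a}\ \bigwedge_{\rho:\,q_i(\rho)=q}\ \bigvee_{\omega\text{ extends }a}z_{\rho,\omega},$$
where $q$ ranges over that prover's questions and $a$ over the answers to $q$. The pair $(\rho,\omega)$ determines $q$ and $a$, so $F_i$ is read-once.

A satisfying assignment of the input selects one view for each $\rho$. These views satisfy every $F_i$, so $\mathrm{opt}\le|R|$.

Now take a no-instance, and let $Y$ satisfy every $F_i$. For each $i$ and $q$, choose an answer whose subformula is true. This defines strategies for the provers. For every $\rho$ and $i$, the set $Y$ contains a variable $z_{\rho,\omega}$ whose view extends the answer of prover $i$. Two provers can use the same view only if they induce the same values. Hence
$$|Y|\ge k\,(1-k^22^{-\alpha\ell})\,|R|.$$

Apply Lemma 2 with $K=1$. The resulting gap is at least
$$\frac{k(1-k^22^{-\alpha\ell})|R|}{|R|+ck}.$$
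Since $|R|\ge2^\ell$, this exceeds $k-\varepsilon$ for a large constant $\ell$. ■

## III. Density-based communities

The communities of Theorem 1 are sparse. In contrast, a *local community* in [2] must contain at least $N^{1-1/N}$ edges, where $N=\binom{|C|}{2}$. One might hope that this density makes UBC easy, since cutting a single clique is trivial. We show that overlap alone can encode an arbitrary instance.

### A. Reduction to Cliques

**Theorem 2.** *Let $I$ be a UBC instance with overlap $r$ and communities of size at most $s$, and let $0<\varepsilon\le1$. In time polynomial in $|I|$ and $1/\varepsilon$, one can compute a number $W$ and an instance $\hat I$ such that*
$$W\cdot\mathrm{OPT}(I)\le\mathrm{OPT}(\hat I)\le(1+\varepsilon)W\cdot\mathrm{OPT}(I).$$
*Every community of $\hat I$ is a clique, and the overlap of $\hat I$ is $(rs/\varepsilon)^{O(1)}$.*

*Proof:* We first pass to weighted cliques. We then express the weights through Hamming distances, and finally simulate them by overlap.

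Discard vertices and edges that lie in no community. Put $\Lambda=rs$ and $B=2\Lambda^5/\varepsilon$. Every degree is below $\Lambda$. Each community must lose an edge, so $\mathrm{OPT}(I)\ge k/\Lambda$.

*Step 1: weighted cliques.* Replace each vertex by a star with $\Lambda$ leaves, and call the center–leaf pairs *heavy*. For each edge $uv$ of $G$, choose a leaf of $u$ and a leaf of $v$, using no leaf twice. Call these pairs *light*.

Let $C^*$ be the union of the stars of $C$. Let $H$ be the graph obtained by making every $C^*$ a clique. Edges of $H$ that are neither heavy nor light are *idle*. The graph $H$ has at most $2k\Lambda^4$ edges and maximum degree below $2\Lambda^2$.

Suppose that positive weights $w$ satisfy
$$w(\text{light})=w_0,\qquad w(\text{heavy})\ge Bw_0,\qquad w(\text{idle})\le w_0/B.\tag{2}$$
Let $\mathrm{OPT}_w$ be the least weight of a set splitting every $C^*$. We claim that
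$$w_0\,\mathrm{OPT}(I)\le\mathrm{OPT}_w\le(1+\varepsilon)w_0\,\mathrm{OPT}(I).\tag{3}$$

For the upper bound, remove all idle edges and the light edges of an optimal solution of $I$. This splits every $C^*$, because all stars have equal size. The idle edges weigh at most $2k\Lambda^4w_0/B\le\varepsilon w_0\,\mathrm{OPT}(I)$.

For the lower bound, let $S'$ split every $C^*$. Let $S$ contain the edges of $G$ whose light pairs lie in $S'$. For each heavy edge of $S'$, in the star of $v$ say, add to $S$ all edges of all communities containing $v$. There are at most $rs^2\le B$ of these, so $|S|\le w(S')/w_0$.

If $C^*$ lost a heavy edge, then $C$ loses all its edges and is split. Otherwise, each component of $G[C]-S$ gives a connected subset of $H[C^*]-S'$ of the same relative size. So $C$ is again split. This proves (3).

*Step 2: weights from a code.* We construct words $\kappa(v)\in\{0,1\}^T$ such that $w(uv)=2^{d(u,v)}$ satisfies (2). Here $d(u,v)$ is the Hamming distance between $\kappa(u)$ and $\kappa(v)$.

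Choose a multiple $t$ of 20 with $t\ge4\log_2B$ and $e^{t/200}\ge8\Lambda^2$, and with $t=O(\log(\Lambda/\varepsilon))$. By Hoeffding's inequality, at most a $2e^{-t/200}$ fraction of $\{0,1\}^t$ has distance outside $[0.45t,0.55t]$ from a given word. Greedy selection therefore finds $4\Lambda^2$ codewords whose pairwise distances lie in this interval. Complementing either of two distinct codewords keeps their distance in the interval.

Make each light pair a *group*, and each remaining vertex a group by itself. By greedy coloring, assign codewords to groups so that distinct groups joined by an edge of $H$ get distinct words. Separately, do the same for the stars. The word $\kappa(v)$ has three blocks.

1. The first block is the word of its group. It is complemented at one end of each light pair.
2. The second block is the word of its star, written twice. It is complemented at the leaves.
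3. The third block has length $0.2t$. On the first two blocks, a light pair has distance $2.1t-j$ for some $0\le j\le0.2t$. Give one of its ends $j$ ones in the third block. All other third-block bits are zero.

Thus $T=3.2t$, and the distances are as follows.

| Edge | Block 1 | Block 2 | Block 3 | Total |
|---|---|---|---|---|
| light | $t$ | $1.1t-j$ | $j$ | $2.1t$ |
| heavy | $\ge0.45t$ | $2t$ | $\ge0$ | $\ge2.45t$ |
| idle | $\le0.55t$ | $\le1.1t$ | $\le0.2t$ | $\le1.85t$ |

Since $2^{t/4}\ge B$, condition (2) holds with $w_0=2^{2.1t}$.

*Step 3: removing the weights.* The vertex set of $\hat I$ is $V(H)\times\mathbb F_2^T$. For $x,y\in\mathbb F_2^T$, define
$$f_{x,y}(v)=\bigl(v,\ x+y\circ\kappa(v)\bigr),$$
where $\circ$ is the coordinatewise product. The communities are the sets $f_{x,y}(C^*)$. Make each a clique, and add no other edges. A given vertex $(v,\xi)$ equals $f_{x,y}(v)$ for exactly $2^T$ pairs $(x,y)$. So the overlap is at most $r2^T$.

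The *fiber* of an edge $uv$ of $H$ is the set of all edges $f_{x,y}(u)f_{x,y}(v)$. The fibers partition the edges of $\hat I$. The linear map
$$(x,y)\mapsto\bigl(x+y\circ\kappa(u),\ x+y\circ\kappa(v)\bigr)$$
has rank $T+d(u,v)$. Hence the fiber has $2^Tw(uv)$ edges, and a uniform pair $(x,y)$ selects a uniform edge of it.

Removing the fibers of an optimal weighted solution shows that $\mathrm{OPT}(\hat I)\le2^T\mathrm{OPT}_w$. Conversely, let $\hat S$ be feasible for $\hat I$, and put
$$S_{x,y}=\{uv\in E(H): f_{x,y}(u)f_{x,y}(v)\in\hat S\}.$$
Every $S_{x,y}$ splits every $C^*$, and the average weight of $S_{x,y}$ is exactly $|\hat S|/2^T$. Therefore $\mathrm{OPT}(\hat I)=2^T\mathrm{OPT}_w$.

Take $W=2^Tw_0$ and apply (3). The bounds on time and overlap follow from $2^T=(\Lambda/\varepsilon)^{O(1)}$. ■

### B. Complexity for Cliques

**Theorem 3.** *The following hold for UBC even when every community is a clique.*

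*(a) There is $a>0$ such that, for every sufficiently large fixed $r$, approximation within $r^a$ is NP-hard on instances of overlap at most $r$.*

*(b) For every fixed $b>0$, approximation within $(\log k)^b$ is NP-hard.*

*(c) For every fixed $\eta>0$, there is no polynomial-time $2^{(\log k)^{1-\eta}}$-approximation unless NP has quasi-polynomial-time algorithms.*

*Proof:* A Label Cover instance is a bipartite multigraph with edge set $\Gamma$. Each edge $e=(u,v)$ carries a map $\pi_e$, possibly partial, from the labels of $u$ to those of $v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest satisfiable fraction of edges. We use two reductions from 3SAT to distinguishing value 1 from value at most $\delta$.

- Parallel repetition of the clause–variable game [9], [15] turns an input of size $n$ into an instance of size $n^{O(\ell)}$. Its degrees and alphabets have size $2^{O(\ell)}$, and $\delta=2^{-\Omega(\ell)}$.
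- For each fixed $b'$, the distinction is NP-hard with $\delta=(\log n)^{-b'}$, where $n$ bounds the instance and alphabet sizes [6, Corollary 1.4].

For each vertex $u$ and label $\lambda$, let $X_{u,\lambda}$ be the AND of $\deg(u)$ new variables. For $e=(u,v)$, take the read-once formula
$$F_e=\bigvee_{\mu\in\operatorname{im}\pi_e}\Bigl(X_{v,\mu}\wedge\bigvee_{\lambda:\,\pi_e(\lambda)=\mu}X_{u,\lambda}\Bigr).$$
If the value is 1, then $\mathrm{opt}\le2|\Gamma|$.

Conversely, suppose that $g|\Gamma|$ true variables satisfy all the formulas. Let $L_u$ be the set of labels $\lambda$ for which $X_{u,\lambda}$ is true. The average of $|L_u|+|L_v|$ over the edges is at most $g$. So at least half the edges have $|L_u|+|L_v|\le2g$, and hence $|L_u||L_v|\le g^2$. Choosing labels uniformly from the lists satisfies an expected fraction at least $1/(2g^2)$ of the edges. Thus value at most $\delta$ implies $\mathrm{opt}\ge|\Gamma|/\sqrt{2\delta}$.

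Apply Lemma 2 with $K=1$, and then Theorem 2 with $\varepsilon=1$. We obtain clique instances with gap $\Omega(\delta^{-1/2})$. Their size is polynomial in that of the Label Cover instance. Their overlap is polynomial in its degrees and alphabet sizes.

With the first reduction, the overlap is $2^{O(\ell)}$ and the gap is $2^{\Omega(\ell)}$. Taking $\ell$ to be a small constant times $\log r$ proves (a). The second reduction with $b'>2b$ proves (b). For (c), use the first with $\ell=\lceil\log n\rceil^p$, where $p>1/\eta$ is an integer. Then $\log k=O(\ell^{1+1/p})$, so $(\log k)^{1-\eta}=o(\ell)$. ■

### C. Solutions for Dense Communities

Density does improve the dependence on $r$. Put $\beta=(1-\gamma)/4$. Call $C$ *dense* if at most $\beta|C|$ of its pairs are nonadjacent. Every clique is dense. A local community misses at most
$$N-N^{1-1/N}\le\ln N\le2\ln|C|$$
edges, so it is dense once its size exceeds a constant depending on $\gamma$.

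Both upper bounds below rest on one counting lemma. For $Z\subseteq E$, a *common $Z$-neighbor* of $u$ and $v$ is a vertex $w$ with $uw,vw\in Z$.

**Lemma 3.** *For each $C\in\mathscr C$, let $P_C$ be a set of at most $\theta^2|C|^2$ pairs in $C$. Suppose that each pair in $P_C$ has at least $\beta|C|$ common $Z$-neighbors in $C$. Then*
$$\Bigl|\bigcup_C P_C\Bigr|\le\frac{2\theta\sqrt r}{\beta}\,|Z|.$$

*Proof:* Shrink the sets $P_C$ to make them disjoint without changing their union. Each pair in $P_C$ charges $1/(\beta|C|)$ to each of its common $Z$-neighbors in $C$. It therefore charges at least 1 in total.

Fix a vertex $w$ incident with $D$ edges of $Z$, and let $p_C$ count the pairs of $P_C$ that charge it. We have $\sum_Cp_C\le D^2$ and $\sqrt{p_C}\le\theta|C|$. At most $r$ of the numbers $p_C$ are nonzero. By Cauchy–Schwarz, $w$ receives
$$\sum_C\frac{p_C}{\beta|C|}\le\frac\theta\beta\sum_C\sqrt{p_C}\le\frac{\theta\sqrt r}{\beta}D .$$
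Summing over $w$ completes the proof. ■

A *separate rule* chooses, for each $C$, a splitting set inside $G[C]$, and returns the union. Each choice may depend only on the labeled graph $G[C]$ and on random bits. CCF is a separate rule, whichever partitioner it applies to the graphs $G[C]$.

**Theorem 4.** *On dense communities, every separate rule has worst-case ratio $\Theta(\sqrt r)$ for UBC. The lower bound holds for cliques with $k=r$, and in expectation for randomized rules.*

*Proof:* Let $Z$ be an optimal solution, and let $P_C$ be the edge set of $G[C]-Z$. The ends of such an edge lie in one component, and at least $4\beta|C|$ vertices of $C$ lie outside it. All but $\beta|C|$ of them are common $Z$-neighbors of the two ends. By Lemma 3 with $\theta=1$, the communities together contain only $O(\sqrt r)\,\mathrm{OPT}$ edges. This proves the upper bound.

For the lower bound, let $s=\lceil2/\gamma\rceil$. Take a complete graph on disjoint sets $X$ and $Y$, with $|X|=p$ and $|Y|=s-2$. The communities are the sets $Y\cup\{u,v\}$ for distinct $u,v\in X$. Thus $k=r=\binom p2$. Removing the $O(p)$ edges that meet $Y$ splits all of them.

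Now permute the vertex names uniformly at random. Given the set of names in a community, its pair $\{u,v\}$ is uniform among its pairs. Any splitting set contains at least a $1-\gamma$ fraction of the edges of a clique. So the rule removes $uv$ with probability at least $1-\gamma$. These edges are distinct for distinct communities. For some naming, the expected cost is therefore $\Omega(p^2)=\Omega(\sqrt r)\,\mathrm{OPT}$. ■

To do better, we coordinate the cuts through a linear program. It has a variable $x_e\in[0,1]$ for each edge and a semimetric $d_C:C\times C\to[0,1]$ for each community. With $b_C=\lfloor\gamma|C|\rfloor$, it reads
$$\begin{aligned}
\text{minimize }\ &\textstyle\sum_e x_e\\
\text{subject to }\ &d_C(u,v)\le x_{uv}&&\text{for each edge }uv\text{ of }G[C],\\
&\textstyle\sum_{v\in C}\bigl(1-d_C(u,v)\bigr)\le b_C&&\text{for each }u\in C .
\end{aligned}\tag{4}$$
Its value is at most OPT. Indeed, for a feasible $S$, let $x$ indicate $S$, and let $d_C$ indicate the pairs in different components of $G[C]-S$.

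**Algorithm 1: Breaking dense communities**

```
Data: network G, dense communities, parameter g ≥ 1/β
Result: a set S that splits every community
solve (4);
S0 ← {e : x_e ≥ 1/g};  S ← S0;
for each community C do
    J ← a copy of G[C] − S0;
    while J has a component A with more than b_C vertices do
        choose a vertex of A with minimum degree in J;
        remove its edges from J and add them to S;
return S;
```

**Theorem 5.** *For dense communities with overlap $r\ge2$, Algorithm 1 with $g=\lceil1/\beta+(r\ln r)^{1/3}\rceil$ is a polynomial-time $O((r\log r)^{1/3})$-approximation for UBC.*

*Proof:* The output is feasible, and $|S_0|\le g\cdot\mathrm{OPT}$. Let $P_C$ be the set of edges removed in the loop for $C$.

*The sets $P_C$ are small.* Consider an iteration with $|A|=b_C+j$, and fix $u\in A$. By (4), $\sum_{v\in A}d_C(u,v)\ge j$. So some $v\in A$ has $d_C(u,v)\ge j/|C|$. Every edge of $J$ has length below $1/g$. A $u$–$v$ path in $J$ with the fewest edges therefore has more than $gj/|C|$ of them.

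Take every third vertex of this path. Their neighborhoods are pairwise disjoint, so one of them has degree at most $3|C|^2/(gj)$.

For a fixed $j$, the components processed with exactly $b_C+j$ vertices are pairwise disjoint. There are consequently at most $1/\gamma$ such iterations. Hence
$$|P_C|\le\frac1\gamma\sum_{j=1}^{|C|}\min\Bigl\{|C|,\frac{3|C|^2}{gj}\Bigr\}\le\frac{1+3\ln g}{\gamma g}\,|C|^2 .$$
The last step bounds the sum by an integral over $[0,|C|]$, split at $|C|/g$.

*Their edges have many common neighbors.* Let $Z=\{e:x_e\ge\beta\}$, so that $|Z|\le\mathrm{OPT}/\beta$. Take $uv\in P_C$. Then $d_C(u,v)\le\beta$.

By (4), $\sum_{w\in C}d_C(u,w)\ge4\beta|C|$. Thus at least $2\beta|C|$ vertices $w$ have $d_C(u,w)\ge2\beta$. They also have $d_C(v,w)\ge\beta$. Since $C$ is dense, at least $\beta|C|$ of them are adjacent to both $u$ and $v$. These are common $Z$-neighbors.

Lemma 3 now gives
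$$|S|=O\Bigl(g+\sqrt{r\ln g/g}\Bigr)\,\mathrm{OPT},$$
and the choice of $g$ yields the stated ratio. ■

## IV. Related work

The closest work is [2], which introduces DBC, BCA and CCF. It proves that DBC is NP-complete, but gives no approximation bound or hardness result for BCA. Edge changes that hide or enforce communities are studied in [10] and [13]. Herrendorf et al. [11] consider the opposite task of retaining few edges while preserving overlapping communities. Cygan et al. [5] study covering problems in several layers. We know of no earlier approximation threshold for cutting overlapping induced subgraphs.

For a single community, Even et al. [8] give logarithmic bicriteria approximations. Program (4) couples copies of their spreading-metric relaxation. The nearest analogue of Theorem 1 is the $k-\varepsilon$ hardness of directed multicut with $k$ pairs, obtained from Unique Games by Lee [14] and by Chekuri and Madan [4]. Our problem is undirected, and our reduction needs only Feige's proof system.

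Representing formulas by series-parallel networks is classical. Label Cover hardness is known for minimum monotone satisfying assignment [1] and for label cut [16]. The list-decoding step in Theorem 3 is the standard Min-Rep argument [12]. In these problems, one paid choice can be reused many times. A physical edge occurs only once in a community, which is why we need read-once formulas.

Steps 2 and 3 of Theorem 2 draw on an idea of Alon, Moitra and Sudakov [3]. They use codes and complementary words to decompose nearly complete graphs into large induced matchings. We use such words to realize prescribed edge weights by overlapping cliques, with exact control of the optimum. Lemma 3 is related to their lower bounds on missing edges, which also count paths of length two.

## V. Conclusion

Unless P = NP, the logarithmic guarantee for lowering the density of communities does not extend to cutting them apart. For $k$ communities of treewidth two, the best ratio is exactly $k$, and separate cuts attain it. For dense communities, separate cuts have ratio $\Theta(\sqrt r)$ and can be improved, but the best ratio remains polynomial in $r$, even for cliques. We do not determine its exponent, which lies between the small constant of Theorem 3 and $1/3$.

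## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*, 66(1), 2001.

[2] M. A. Alim, A. Kuhnle, and M. T. Thai. Are communities as strong as we think? *ASONAM*, 2014.

[3] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012. arXiv:1111.0253.

[4] C. Chekuri and V. Madan. Approximating multicut and the demand graph. *SODA*, 2017.

[5] M. Cygan, F. Grandoni, S. Leonardi, M. Mucha, M. Pilipczuk, and P. Sankowski. Approximation algorithms for union and intersection covering problems. arXiv:1102.5105, 2011.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

[7] A. Epasto, S. Lattanzi, and R. Paes Leme. Ego-splitting framework: from non-overlapping to overlapping clusters. *KDD*, 2017.

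[8] G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Comput.*, 28(6), 1999.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[10] V. Fionda and G. Pirrò. From community detection to community deception. arXiv:1609.00149, 2016.

[11] E. Herrendorf, C. Komusiewicz, N. Morawietz, and F. Sommer. On the complexity of community-aware network sparsification. arXiv:2402.15494, 2024.

[12] G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 30(3), 2001.

[13] D. Kosmas, J. E. Mitchell, T. C. Sharkey, and B. K. Szymanski. Optimizing edge sets in networks to produce ground truth communities based on modularity. arXiv:2103.09351, 2021.

[14] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017.

[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

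[16] P. Zhang, J.-Y. Cai, L.-Q. Tang, and W.-B. Zhao. Approximation and hardness results for label cut and related problems. *J. Comb. Optim.*, 21(2), 2011.
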